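\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Prop.}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hSP}{h^{(\mathrm{SP})}}
\newcommand{\hSI}{h^{(\mathrm{SI})}}
\newcommand{\hMAI}{h^{(\mathrm{MAI})}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{The Minimum Interference Load in Impulse Radio UWB Networks with Rake Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how small the interference can be in a time-hopping impulse radio uplink with $K\ge2$ users, $N_c$ pulse positions per frame and Rake reception. The signal-to-interference-plus-noise ratio (SINR) model of Bacci, Luise, Poor and Tulino is adopted. Interference enters their equilibrium formulas through one number, here called the load, which lies between $K-1$ and $K+1$ for their random channels. The largest load in the network is minimized here over all complex channel responses of any length, all Rake weights and all powers, with no spectral mask. The minimum is shown to be of order $K^2/(K+N_c)$. For $K\le N_c$, its reciprocal is $N_c\ln\sec(\pi/(2K))$, up to a relative error $6K/N_c$. For $K\gg N_c$, it is $K-C(N_c)+O(N_c^4/K^3)$, where $C(N_c)$ is the value of a variational problem and lies between $\pi N_c/8$ and $4N_c/9+2/(3N_c)$. The largest number of users at a common SINR follows, sharply in both regimes and, as $N_c\to\infty$, within a factor $1.21$ in between. When transmit power is unrestricted, transmit filters approach the minimum on any nonzero channels.
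\end{abstract}

\section{Introduction}\label{sec:intro}

Battery-powered terminals that share a radio channel pay for interference twice. It raises the energy spent on each delivered bit, and it limits the number of terminals that can be served. Power control distributes this cost among the users, but the size of the cost is set by the waveforms and the receivers. To judge a design, one needs to know how much of it is unavoidable.

Energy-efficient power control was cast as a game in \cite{goodman}. In \cite{bacci}, Bacci, Luise, Poor and Tulino extend this game to impulse-radio ultrawideband (IR-UWB) networks, where multipath adds self-interference (SI) to multiple-access interference (MAI) \cite{gezici}. For independent path gains with a flat power delay profile and all-Rake (ARake) receivers, their large-system expressions for powers, utilities and the required processing gain depend on the interference only through
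\begin{equation}\label{eq:source}
K-1+\nu(\rho),\qquad 0<\nu(\rho)<2,
\end{equation}
where $\rho=N_c/L$ and $L$ is the number of paths. We call this quantity the \emph{load}. In \cite{prake,large}, the analysis is extended to partial Rakes and exponential profiles, and the load is again at least $K-1$, its value without multipath. Finger selection for minimum mean-square error combining is studied in \cite{fingers}, while in \cite{multipulse} particular families of pulse shapes are shown to reduce SI and MAI. These works evaluate given designs, and do not bound what the best design can do.

For synchronous code-division multiple access, the corresponding limit is classical. Random signatures are analyzed in \cite{tsehanly}, and the user capacity with optimal signatures, which is tied to the Welch bound \cite{welch}, is found in \cite{vat}. Those results do not settle the present problem. Here the time-hopping and polarity codes remain random, only the filters are free, and each user interferes with itself. We know of no earlier bound for this model that covers all channels and all Rake weights.

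This work gives such bounds, together with constructions that meet them asymptotically. Writing $\lambda^\star$ for the infimum of the largest load among $K\ge2$ users, over complex responses of any length, we prove that
\begin{align*}
0&\le \frac1{\lambda^\star}-N_c\ln\sec\frac{\pi}{2K}\le\frac7K &&\text{for }K\le N_c,\\
0&\le\lambda^\star-\bigl(K-C(N_c)\bigr)\le\frac{35N_c^4}{K^3}&&\text{for all }K,
\end{align*}
with $C(N_c)$ defined in \eqref{eq:C}. In the regime of \cite{bacci}, where $K$ is fixed and $N_c$ grows, \eqref{eq:source} can therefore be lowered by a factor of order $N_c/K$, and no more. In a crowded network, suitable multipath makes room for about $C(N_c)$ more users, and no more. The gain arises because the pulses of one user lie in different frames, so that echoes much shorter than a frame cause little SI. Such echoes still suffice to give the users different spectra.

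The main difficulty is that a user may occupy any part of the band, to any degree, and the SI is a nonlocal function of its spectrum. For disjoint spectra and large $N_c$, the question is close to Beurling's theorem that an arc has the least logarithmic capacity among closed subsets of the circle of given length \cite[Ch.~2]{ahlfors}. To cover overlapping spectra and finite $N_c$, we build a test function from an analytic map into a strip, a device familiar from the theory of conjugate functions \cite{steinweiss}, and control it with Rogosinski's subordination theorem \cite{rogosinski}.

Sect.~\ref{sec:problem} defines the problem. Lower bounds are stated in Sect.~\ref{sec:lower} and matched with constructions in Sect.~\ref{sec:min}. Sect.~\ref{sec:game} returns to the power control game and to random channels. Sect.~\ref{sec:num} gives numerical values, and Sect.~\ref{sec:concl} concludes. Proofs are collected in the appendices.

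\section{Problem Statement}\label{sec:problem}

\subsection{Formulation}

Let $K\ge2$ users transmit to a common receiver with powers $p_k>0$. Each symbol occupies $N_f$ frames of $N_c$ chips, and $N=N_fN_c$. The SINR of user $k$ is
\begin{equation}\label{eq:sinr}
\gamma_k=\frac{\hSP_kp_k}{\hSI_kp_k+\sum_{j\ne k}\hMAI_{kj}p_j+\sigma^2},
\end{equation}
where $\sigma^2>0$ is the noise variance and the gains are given below. This expression is derived in \cite{gezici} for large $N_f$. As in \cite{bacci}, we take it as the model, and all our statements refer to it. The \emph{load} $\lambda_k$ of user $k$ is defined by
\begin{equation}\label{eq:load}
\lambda_k=N\,\frac{\hSI_kp_k+\sum_{j\ne k}\hMAI_{kj}p_j}{\hSP_kp_k},
\qquad\text{so that}\qquad
\frac1{\gamma_k}=\frac{\lambda_k}{N}+\frac{\sigma^2}{\hSP_kp_k}.
\end{equation}
Scaling all powers together leaves the loads unchanged. Hence, with no power limit, target SINRs $\gamma_1,\dots,\gamma_K$ can be met or exceeded if and only if one can make $\lambda_k<N/\gamma_k$ for all $k$. Such targets are called \emph{achievable}.

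\subsection{System Model}

User $k$ has channel taps $\bm\alpha_k=(\alpha^{(k)}_l)\in\mathbb C^L$ and Rake weights $\bm\beta_k=(\beta^{(k)}_l)\in\mathbb C^L$, both extended by zeros. Taps may vanish, so the Rake may be longer than the channel. Put
\[
c_{kj}(u)=\sum_l\alpha^{(j)}_{l+u}\overline{\beta^{(k)}_l},\qquad
w_u=\min\{|u|/N_c,\,1\}.
\]
Written by components, the gains of \cite[Sect.~II-B]{bacci} are $\hSP_k=c_{kk}(0)$ and
\begin{equation}\label{eq:gains}
\hSI_k=\frac{\sum_{u\ge1}w_u\bigl|c_{kk}(u)+\overline{c_{kk}(-u)}\bigr|^2}{N\hSP_k},\qquad
\hMAI_{kj}=\frac{\sum_{u\in\mathbb Z}|c_{kj}(u)|^2}{N\hSP_k}.
\end{equation}
We scale the weights so that $\bm\beta_k^H\bm\alpha_k=\|\bm\beta_k\|^2>0$, which is the scaling that makes the noise term in \eqref{eq:sinr} equal to $\sigma^2$. Any weights with $\bm\beta_k^H\bm\alpha_k\ne0$ can be scaled in this way, and then $\hSP_k\le\|\bm\alpha_k\|^2$. The ARake is $\bm\beta_k=\bm\alpha_k$.

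A \emph{configuration} is a choice of $L$, taps, weights and powers. The \emph{minimum load} is
\[
\lambda^\star=\lambda^\star(K,N_c)=\inf_{\text{configurations}}\ \max_k\lambda_k .
\]
Lower bounds on $\lambda^\star$ remain true under further constraints, such as real taps or a spectral mask. Our constructions use complex taps, as the channel model of \cite{prake} does, and obey no mask.

An integral without limits denotes the mean over $t\in[-\pi,\pi]$. Norms, inner products, convolutions and Fourier coefficients $\hat T(u)$ of periodic functions use this normalization. Let $\cP$ be the set of $T\in L^2$ with $T\ge0$ and $\int T=1$. The numbers $1-w_u$ are the Fourier coefficients of the Fej\'er kernel $F\ge0$. For real $T\in L^2$, define
\begin{equation}\label{eq:E}
\cE(T)=4\sum_{u\ge1}w_u|\hat T(u)|^2=2\|T\|_2^2-2\langle T,F*T\rangle,
\end{equation}
and let
\begin{equation}\label{eq:C}
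C(N_c)=\sup_{T\in\cP}\bigl\{\|T\|_2^2-\cE(T)\bigr\}\ge1 .
\end{equation}

\section{Lower Bounds on the Load}\label{sec:lower}

In this section, the network problem is split into $K$ single-user problems. For a given configuration, let $a_k(t)=\sum_l\alpha_l^{(k)}e^{\ii lt}$ and $g_k(t)=\sum_l\beta_l^{(k)}e^{\ii lt}$, and set
\[
T_k=\frac{\re(a_k\overline{g_k})}{\hSP_k},\qquad S_k=p_k|a_k|^2,\qquad
q_k=\frac{S_k}{\sum_jS_j},\qquad b_k=\int q_k .
\]
Then $T_k$ is a real trigonometric polynomial with mean one. The function $q_k$ is a bounded ratio of trigonometric polynomials, so it extends continuously, and $0<q_k<1$ outside a finite set. We call $b_k$ the \emph{share} of user $k$. The shares sum to one.

The Fourier coefficients of $a_j\overline{g_k}$ are the $c_{kj}(u)$, and $|T_k|\le|a_kg_k|/\hSP_k$. Parseval's identity and \eqref{eq:gains} therefore give
\begin{equation}\label{eq:split}
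\lambda_k=\cE(T_k)+\sum_{j\ne k}\frac{p_j\int|a_jg_k|^2}{p_k(\hSP_k)^2}
\ \ge\ \cE(T_k)+\sum_{j\neq k}\int T_k^2\frac{S_j}{S_k}
=\cE(T_k)+\int T_k^2\,\frac{1-q_k}{q_k}.
\end{equation}
The right-hand side can be bounded in terms of the share alone.

\begin{theorem}\label{th:lower}
In every configuration, every user $k$ satisfies
\begin{align}
\lambda_k&\ge \frac1{b_k}-C(N_c),\label{eq:lb1}\\
\lambda_k&\ge \frac{s}{b_k}-\frac{4N_cs^2}{9}-\frac{2}{3N_c}\qquad\text{for all }0<s\le1.\label{eq:lb2}
\end{align}
Furthermore, if $\vartheta_k=\pi b_k/2+1/(2N_c)$ is less than $\pi/2$, then
\begin{equation}\label{eq:lb3}
\frac1{\lambda_k}\le N_c\ln\sec\vartheta_k+\frac\pi2\tan\vartheta_k .
\end{equation}
\end{theorem}
The proof is given in App.~\ref{app:lower}.

The first bound will turn out to be asymptotically sharp for $K\gg N_c$, and the third for $K\ll N_c$. The second covers the range in between.

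\section{Analysis of the Minimum Load}\label{sec:min}

We now turn to constructions. Channels of the form $\alpha_l^{(k)}=\alpha_le^{2\pi\ii kl/K}$, with $\|\bm\alpha\|=1$, will be called \emph{modulated copies}.

\begin{theorem}\label{th:upper}
For every $\varepsilon>0$, each of the following bounds is met, for all $k$, by some configuration with unit-norm channels, ARake receivers and equal powers:
\begin{align}
\lambda_k&\le\frac{1}{N_c\ln\sec(\pi d_k/2)}+\varepsilon,\label{eq:ub1}\\
\lambda_k&\le K-C(N_c)+\frac{35N_c^4}{K^3}+\varepsilon,\label{eq:ub2}\\
\lambda_k&\le K-\frac{\pi N_c}{8}+2K\sum_{m\ge1}\exp\Bigl(-\frac{16m^2K^2}{\pi N_c^2}\Bigr)+\varepsilon.\label{eq:ub3}
\end{align}
Here $d_1,\dots,d_K$ are any prescribed positive numbers with sum one. The channels can be taken to be modulated copies in \eqref{eq:ub2} and \eqref{eq:ub3}, and also in \eqref{eq:ub1} when all $d_k=1/K$. Moreover,
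\begin{equation}\label{eq:Cbounds}
\frac{\pi N_c}{8}\le C(N_c)\le\frac{4N_c}{9}+\frac{2}{3N_c}.
\end{equation}
\end{theorem}

The first construction places the users on disjoint arcs of the frequency circle. In the other two, the spectra overlap and have width of order $1/N_c$, whatever the number of users. Combining the two theorems gives our main result.

\begin{theorem}\label{th:main}
For all $K\ge2$ and $N_c\ge1$,
\begin{gather}
\frac{K^2}{3(K+N_c)}\le\lambda^\star\le\frac{2K^2}{K+N_c},\label{eq:order}\\
K-C(N_c)\le\lambda^\star\le K-C(N_c)+\frac{35N_c^4}{K^3}.\label{eq:crowded}
\end{gather}
If $K\le N_c$, then also
\begin{equation}\label{eq:sparse}
N_c\ln\sec\frac{\pi}{2K}\le\frac1{\lambda^\star}\le N_c\ln\sec\frac{\pi}{2K}+\frac7K .
\end{equation}
\end{theorem}

Since $\ln\sec x\ge x^2/2$, the relative gap in \eqref{eq:sparse} is at most $6K/N_c$. In the large-system regime of \cite{bacci}, the whole SINR region can be found to leading order, and channels of the length used there suffice.

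\begin{theorem}\label{th:region}
Fix $K\ge2$ and $x_1,\dots,x_K>0$, and let $L,N_c\to\infty$ with $N_c/L\to\rho\in(0,\infty)$. If
\begin{equation}\label{eq:region}
\sum_{k=1}^K\arccos\bigl(e^{-x_k}\bigr)<\frac\pi2,
\end{equation}
then, for all large $N_c$, the targets $\gamma_k=x_kNN_c$ are achievable with ARake receivers and suitable channels of length $L$. If the sum exceeds $\pi/2$, then, for all large $N_c$, no configuration of any length achieves them.
\end{theorem}

For fixed $N_f$, the best common SINR thus grows as $N_c^2$, whereas the load \eqref{eq:source} allows only linear growth.

Finally, fix a common target $\gamma>0$ and put $\tau=N_f/\gamma$. The \emph{user capacity} $K^\star$ is the largest $K$ with $\lambda^\star(K,N_c)<N/\gamma$, or $1$ if there is no such $K\ge2$. The load \eqref{eq:source} admits $\tau N_c+O(1)$ users.

\begin{theorem}\label{th:capacity}
For all $N_c$, $N_f$ and $\gamma$,
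\begin{equation}\label{eq:cap}
\tau N_c+C(N_c)-35N_c/\tau^3-1\le K^\star<\tau N_c+C(N_c).
\end{equation}
If $N_c\to\infty$ with $\tau$ fixed, every limit point $\kappa$ of $K^\star/N_c$ satisfies
\[
\frac{\kappa_+(\tau)}{1.21}\le\kappa\le\kappa_+(\tau),\qquad
\kappa_+(\tau)=\begin{cases}\frac43\sqrt\tau,&\tau\le4/9,\\ \tau+\frac49,&\tau>4/9.\end{cases}
\]
Furthermore, $\kappa=\pi\sqrt{\tau/8}+O(\tau)$ as $\tau\to0$.
\end{theorem}
Theorems \ref{th:upper}--\ref{th:capacity} are proved in App.~\ref{app:upper}.

\section{Consequences for Power Control}\label{sec:game}

A designer does not choose the propagation channel, but can place a filter in front of it. The vector $\bm\alpha_k$ then describes the cascade. The next result shows that nothing is lost in terms of load, and that mismatched weights are unnecessary. The latter fact parallels the optimality of matched filters for optimal signatures in \cite{vat}.

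\begin{proposition}\label{prop:arake}
Let each user have an arbitrary nonzero physical channel of finite length. The infimum of $\max_k\lambda_k$ over finite transmit filters and powers, with ARake receivers matched to the cascades, equals $\lambda^\star$.
\end{proposition}

No bound on the transmit power of these filters is claimed. On Rayleigh channels, some action at the transmitters is needed for a large gain, because receivers alone cannot lower \eqref{eq:source} by more than three.

\begin{proposition}\label{prop:random}
Fix $K\ge3$ and $\varepsilon>0$, and let the taps $\alpha^{(k)}_l\sim\mathcal{CN}(0,\sigma_k^2)$, $1\le l\le L$, be independent. With probability tending to one as $L\to\infty$, every choice of $N_c$, of the powers and of Rake weights of any length gives $\max_k\lambda_k\ge K-2-\varepsilon$.
\end{proposition}

In the game of \cite{bacci}, user $k$ chooses $p_k$ to maximize $u_k=R_0f(\gamma_k)/p_k$, with $u_k=0$ at $p_k=0$. Here $R_0$ is the information rate and $f$ is the efficiency function. We assume that $f$ is continuous, bounded and strictly increasing, with $f(\gamma)=o(\gamma)$ as $\gamma\to0$. Let $\bar\gamma$ maximize $f(\gamma)/\gamma$, and put
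\[
U(\gamma,\lambda)=\frac{R_0}{\sigma^2}f(\gamma)\Bigl(\frac1\gamma-\frac\lambda N\Bigr).
\]
The equilibrium formula of \cite[Sect.~IV]{bacci} reads $u_k/\|\bm\alpha_k\|^2\simeq U(\bar\gamma,K-1+\nu(\rho))$.

\begin{proposition}\label{prop:game}
In every configuration, whether or not the powers form an equilibrium,
\[
\min_k\frac{u_k}{\|\bm\alpha_k\|^2}\le\sup_{\gamma>0}U(\gamma,\lambda^\star).
\]
Conversely, take modulated copies with ARake receivers, and let $\lambda$ be their common load at equal powers. If $\bar\gamma\lambda<N$ and the power limit is large enough, there is a Nash equilibrium with $u_k\ge U(\bar\gamma,\lambda)$ for all $k$.
\end{proposition}
Props.~\ref{prop:arake}--\ref{prop:game} are proved in App.~\ref{app:props}.

\section{Numerical Results}\label{sec:num}

Much of the gain is already obtained with short, explicit channels. Take $\alpha_l^{(k)}=L^{-1/2}e^{2\pi\ii kl/K}$ with $L\le\min\{K,N_c\}$, ARake receivers and equal powers. Then $|\hat T_k(u)|=(1-|u|/L)_+$, and \eqref{eq:translates} below gives
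\begin{equation}\label{eq:tones}
\lambda_k=K-\frac{2L^2+1}{3L}+\frac{L^2-1}{3N_c}.
\end{equation}
These channels have a flat power delay profile, as those behind \eqref{eq:source} do.

Table~\ref{tab} evaluates the formulas for $N_c=100$ and $\gamma=12.95$ ($11.1$~dB), values taken from \cite[Sect.~VI]{bacci}. No simulation is involved. For $N_f=10$, the large-system formula admits $77$ users, while the user capacity lies between $116$ and $121$. For the network with $K=16$, $N_c=100$ and $L=60$ simulated in \cite{bacci}, the load \eqref{eq:source} is $15.4$. With the length left free, \eqref{eq:lb3} and \eqref{eq:ub1} give $1.43\le\lambda^\star\le2.08$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Number of users for $N_c=100$ and $\gamma=12.95$.}\label{tab}
\centering
\begin{tabular}{l|cccc}
$N_f$&5&10&20&50\\\hline
Random channels, $L=60$, from \eqref{eq:source}&39&77&155&386\\
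Explicit channels, $L=60$, from \eqref{eq:tones}&66&105&182&414\\
Achievable, from \eqref{eq:ub1} or \eqref{eq:ub3}&69&116&193&425\\
Upper bound for all configurations, from \eqref{eq:lb2}&82&121&198&430
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

Within the SINR model of \cite{bacci}, we have bounded the load of an IR-UWB network for all channels, Rake weights and powers. With complex taps and no spectral mask, the bounds are asymptotically attained when $K/N_c$ tends to zero or to infinity. The user capacity follows a square-root law in $N_f/\gamma$ at high targets, and exceeds $N/\gamma$ by about $C(N_c)$ at low targets. When $K$ is comparable to $N_c$, the exact capacity remains open, and our asymptotic bounds differ by at most $21\%$. The best constants for real taps, or under a spectral mask, are not determined here.

\appendices

\section{}\label{app:lower}

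Throughout the appendices, $n=N_c$. We begin with three lemmas. The first is quoted from \cite{rogosinski}; see also \cite[Ch.~6]{duren}.

\begin{lemma}[Rogosinski]\label{lm:rog}
Let $G(z)=\sum_uG_uz^u$ be analytic in the unit disc, let $\varphi$ be an analytic self-map of the disc with $\varphi(0)=0$, and write $G(\varphi(z))=\sum_u\tilde G_uz^u$. Then $\sum_{u=1}^m|\tilde G_u|^2\le\sum_{u=1}^m|G_u|^2$ for all $m\ge1$.
\end{lemma}
By summation by parts, $\sum_{u\ge1}y_u|\tilde G_u|^2\le\sum_{u\ge1}y_u|G_u|^2$ for every nonincreasing sequence $y_u\ge0$.

The second lemma collects classical facts on the equilibrium measure and the Green function of a circular arc. A direct proof is included.

\begin{lemma}\label{lm:arc}
For $0<\theta<\pi$, let $V=\ln\sec(\theta/2)$ and
\[
H_\theta(z)=\frac{1-z}{\sqrt{1-2z\cos\theta+z^2}}=1+2\sum_{u\ge1}m_u(\theta)z^u,\qquad|z|<1.
\]
Let $W(t)=\arcosh\bigl(\cos(t/2)/\cos(\theta/2)\bigr)$ for $|t|\le\theta$, and $W(t)=0$ for $\theta<|t|\le\pi$. Then $T^\theta=W/V$ belongs to $\cP$, and
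\[
\sum_{u\ge1}\frac{m_u(\theta)^2}{u}=V,\qquad 4\sum_{u\ge1}u\,|\hat T^\theta(u)|^2=\frac1V .
\]
\end{lemma}
\begin{IEEEproof}
For $|t|<\theta$, put $\Delta(t)=(\sin^2(\theta/2)-\sin^2(t/2))^{1/2}$. On this arc, $\partial W/\partial\theta=\frac12\tan(\theta/2)\cos(t/2)/\Delta(t)$, and $\int_{-\theta}^{\theta}\cos(t/2)\Delta(t)^{-1}dt=2\pi$. Integrating in $\theta$ gives $\int W=V$, so $T^\theta\in\cP$.

The function $H_\theta$ has real coefficients and belongs to the Hardy space $H^1$. Its boundary value is $-\ii\sin(t/2)/\Delta(t)$ for $|t|<\theta$, and is real for $\theta<|t|\le\pi$. The function $W$ is absolutely continuous, with $W'=\frac12\im H_\theta$ almost everywhere. Hence $\hat W(u)=-m_u/(2u)$ for $u\ge1$. Also $W\re H_\theta=0$ almost everywhere, so Parseval's identity gives
\[
0=\int W\re H_\theta=V-\sum_{u\ge1}m_u^2/u .
\]
This holds in the Abel sense because $W$ is continuous and $\re H_\theta$ is integrable, and then in the ordinary sense because the terms have one sign. Both identities follow.
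\end{IEEEproof}

\begin{lemma}\label{lm:Q}
For $0<s\le1$, let $Q_s(T)=s\|T\|_2^2-\cE(T)$ and $C_s=\sup_{T\in\cP}Q_s(T)$. Then $C_s\le4ns^2/9+2/(3n)$.
\end{lemma}
\begin{IEEEproof}
Let $T\in\cP$ and $v(x)=s-2\min\{|x|/n,1\}$, so that $Q_s(T)=\sum_{u\in\mathbb Z}v(u)|\hat T(u)|^2$. Let
\[
r(x)=\sum_{u\in\mathbb Z}|\hat T(u)|^2(1-|x-u|)_+,\qquad x\in\mathbb R .
\]
This function is continuous, even, nonnegative and integrable, and $r(0)=1$. Its Fourier transform is the periodic autocorrelation of $T$ multiplied by $(\sin(\xi/2)/(\xi/2))^2$, which is nonnegative. Thus $r$ is the characteristic function of a symmetric probability law.

Since $v$ is linear between consecutive integers,
\[
\int_{\mathbb R}v(x)(1-|x-u|)_+\,dx=v(u)+\tfrac16\bigl(v(u+1)-2v(u)+v(u-1)\bigr).
\]
The second difference equals $-4/n$ at $u=0$ and is nonnegative elsewhere. Hence $Q_s(T)\le\int_{\mathbb R}vr\,dx+2/(3n)$. Put $x_0=2ns/3$. As $v(x)<0$ for $|x|>x_0$,
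\[
\int_{\mathbb R}vr\,dx\le\int_{-x_0}^{x_0}vr\,dx\le\sup_\xi\int_{-x_0}^{x_0}\Bigl(s-\frac{2|x|}n\Bigr)\cos\xi x\,dx
=\frac{4ns^2}{9}\sup_{y>0}\frac{4(1-\cos y)-y\sin y}{y^2}.
\]
The last supremum is at most one. Indeed, $y^2+y\sin y-4(1-\cos y)$ vanishes at $0$ and has derivative $(2+\cos y)\,[\,y-3\sin y/(2+\cos y)]$. The bracket vanishes at $0$ and has derivative $(1-\cos y)^2/(2+\cos y)^2\ge0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:lower}: Bounds \eqref{eq:lb1} and \eqref{eq:lb2}}

We drop the index $k$. By \eqref{eq:split}, it suffices to bound
\[
\Lambda=\cE(T)+\int T^2\,\frac{1-q}{q}.
\]
Since $F\ge0$, \eqref{eq:E} gives $\cE(|T|)\le\cE(T)$, and so $Q_s(T)\le Q_s(|T|)\le C_s\|T\|_1^2$. By the Cauchy--Schwarz inequality, $\int T^2/q\ge\|T\|_1^2/b$. Multiplying the second term of $\Lambda$ by $s\le1$, we obtain
\[
\Lambda\ge s\int\frac{T^2}{q}-Q_s(T)\ge\|T\|_1^2\Bigl(\frac sb-C_s\Bigr).
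\]
As $\|T\|_1\ge1$ and $\Lambda\ge0$, it follows that $\Lambda\ge s/b-C_s$. Now use $C_1=C(n)$ and Lemma~\ref{lm:Q}. \done

\subsection{Proof of Theorem \ref{th:lower}: Bound \eqref{eq:lb3}}

Replacing $q$ by $\delta+(1-\delta)q$ does not increase $\Lambda$, and the claimed bound is continuous in $b$. Letting $\delta\to0$ at the end, we may assume that $\min q>0$.

\emph{Step 1: a test function.} Let $\psi$ be the analytic function in the unit disc whose real part is the Poisson integral of $q$, with $\psi(0)=b$. It takes values in the strip $\Sigma=\{0<\re\zeta<1\}$. For $0<\theta<\pi$, the function
\[
\psi_\theta(z)=\frac\theta\pi+\frac1{\ii\pi}\log\frac{1-ze^{-\ii\theta}}{1-ze^{\ii\theta}}
\]
maps the disc conformally onto $\Sigma$, and its real part is the Poisson integral of the indicator of $[-\theta,\theta]$. Writing the cosine as a sum of exponentials shows that
\begin{equation}\label{eq:cos}
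\cos(\pi\psi_\theta/2)=\cos(\theta/2)\,H_\theta .
\end{equation}
Take $\theta=\pi b$ and $\theta'=\theta+1/n=2\vartheta<\pi$. Then $\varphi=\psi_\theta^{-1}\circ\psi$ is an analytic self-map of the disc with $\varphi(0)=0$. For $|\omega|\le1/n$, put $\zeta_\omega(z)=\psi_{\theta'}(e^{\ii\omega}\varphi(z))$. The arc $[-\theta'-\omega,\theta'-\omega]$ contains $[-\theta,\theta]$, so
\begin{equation}\label{eq:dom}
\re\psi\le\re\zeta_\omega<1,\qquad\zeta_\omega(0)=2\vartheta/\pi .
\end{equation}
Define
\[
\Psi(z)=\frac{n}{2\cos\vartheta}\int_{-1/n}^{1/n}\cos\frac{\pi\zeta_\omega(z)}2\,d\omega=1+2\sum_{u\ge1}\mu_uz^u .
\]
For $0<r<1$, let $P_r(t)=\re\Psi(re^{\ii t})$ and $q_r(t)=\re\psi(re^{\ii t})$.

\emph{Step 2: the term dual to the SI.} By \eqref{eq:cos}, $\Psi=G\circ\varphi$, where
\[
G(z)=\frac n2\int_{-1/n}^{1/n}H_{\theta'}(e^{\ii\omega}z)\,d\omega=1+2\sum_{u\ge1}m_u(\theta')\frac{\sin(u/n)}{u/n}\,z^u .
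\]
The sequence $1/w_u=\max\{n/u,1\}$ is nonincreasing, and $(\sin(u/n)/(u/n))^2\le\min\{1,n/u\}$. Lemmas \ref{lm:rog} and \ref{lm:arc} give
\begin{equation}\label{eq:dualSI}
\sum_{u\ge1}\frac{|\mu_u|^2}{w_u}\le n\sum_{u\ge1}\frac{m_u(\theta')^2}{u}=n\ln\sec\vartheta .
\end{equation}

\emph{Step 3: the term dual to the MAI.} Let $\zeta=x+\ii y\in\Sigma$. We have $\cos(\pi x/2)\le\frac\pi2(1-x)$, $x\le\sin(\pi x/2)$ and $\cosh^2(\pi y/2)\le\cosh\pi y$. Therefore
\[
\Bigl(\re\cos\frac{\pi\zeta}2\Bigr)^2\frac{x}{1-x}
=\cos^2\frac{\pi x}2\,\cosh^2\frac{\pi y}2\,\frac x{1-x}
\le\frac\pi4\sin\pi x\cosh\pi y=\frac\pi4\re\sin\pi\zeta .
\]
By Jensen's inequality in $\omega$, by \eqref{eq:dom}, and since $x/(1-x)$ is increasing,
\[
P_r(t)^2\frac{q_r(t)}{1-q_r(t)}\le\frac{\pi}{4\cos^2\vartheta}\cdot\frac n2\int_{-1/n}^{1/n}\re\sin\bigl(\pi\zeta_\omega(re^{\ii t})\bigr)\,d\omega .
\]
The integrand on the right is harmonic in $re^{\ii t}$, so its mean over $t$ is $\sin2\vartheta$. Hence
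\begin{equation}\label{eq:dualMAI}
\int P_r^2\,\frac{q_r}{1-q_r}\le\frac\pi2\tan\vartheta .
\end{equation}

\emph{Step 4: duality.} Both $T$ and $P_r$ have mean one, so
\[
1=\int TP_r-2\re\sum_{u\ge1}\hat T(u)\overline{\mu_u}\,r^u .
\]
The Cauchy--Schwarz inequality, with \eqref{eq:dualSI} and \eqref{eq:dualMAI}, yields
\[
1\le\Bigl(\int T^2\frac{1-q_r}{q_r}+\cE(T)\Bigr)\Bigl(\frac\pi2\tan\vartheta+n\ln\sec\vartheta\Bigr).
\]
As $r\to1$, $q_r$ tends uniformly to $q$. Since $\min q>0$, the first factor tends to $\Lambda$. \done

\section{}\label{app:upper}

\begin{lemma}\label{lm:real}
Let $T\in\cP$, and let $D$ be a nonzero trigonometric polynomial. There are trigonometric polynomials $B$ such that $a=DB$ has $\|a\|_2=1$ and $|a|^2$ is arbitrarily close to $T$ in $L^2$.
\end{lemma}
\begin{IEEEproof}
Approximate $\sqrt T\,\mathbf 1_{\{|D|>\delta\}}/D$ in $L^4$ by trigonometric polynomials $B$, and let $\delta\to0$. Since $D$ is bounded and has finitely many zeros, $DB$ can be made arbitrarily close to $\sqrt T$ in $L^4$. Then $|DB|^2$ is close to $T$ in $L^2$ and $\|DB\|_2$ is close to one, so we may normalize.
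\end{IEEEproof}

A delay makes $B$ causal without changing $|a|$. With unit-norm channels and ARake receivers, the first equality in \eqref{eq:split} becomes
\begin{equation}\label{eq:arake}
\lambda_k=\cE(T_k)+\sum_{j\ne k}\frac{p_j}{p_k}\langle T_k,T_j\rangle,\qquad T_k=|a_k|^2 .
\end{equation}
This expression is continuous in $T_1,\dots,T_K\in L^2$. By Lemma~\ref{lm:real} with $D=1$, its value for any $T_1,\dots,T_K\in\cP$ can be approached by configurations. If $T_k(t)=T(t+2\pi k/K)$, modulated copies can be used, and at equal powers the value is
\begin{equation}\label{eq:translates}
\sum_{j=1}^K\langle T_k,T_j\rangle-Q_1(T)=K-Q_1(T)+2K\sum_{m\ge1}|\hat T(mK)|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{th:upper}}

For \eqref{eq:ub1}, divide the circle into arcs of lengths $2\pi d_k$, and let $T_k$ be the translate of $T^{\pi d_k}$ supported on the $k$th arc. The inner products in \eqref{eq:arake} vanish. Since $w_u\le u/n$, Lemma~\ref{lm:arc} gives $\cE(T_k)\le1/(n\ln\sec(\pi d_k/2))$.

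For \eqref{eq:ub2}, write $Q_1(T)=2\langle T,F*T\rangle-\|T\|_2^2$. On $\cP$, the first term is at most $2n$ and depends on finitely many Fourier coefficients. A maximizing sequence is therefore bounded in $L^2$, and any weak limit point $T^\circ\in\cP$ is a maximizer. Put $A=2F*T^\circ$. The first-order condition is
\[
\langle A-T^\circ,T-T^\circ\rangle\le0\qquad\text{for all }T\in\cP,
\]
which says that $T^\circ$ is the $L^2$ projection of $A$ onto $\cP$. This projection is $(A-c)_+$, with $c$ chosen to give mean one, because $A-(A-c)_+\le c$ with equality wherever $(A-c)_+>0$.

Now $A$ is a nonnegative trigonometric polynomial of degree less than $n$ and mean $2$. Bernstein's inequality in $L^1$ \cite[Ch.~X]{zygmund} gives $\|A''\|_1\le n^2\|A\|_1=2n^2$. The distributional second derivative of $T^\circ$ is $A''\mathbf 1_{\{A>c\}}$ plus finitely many nonnegative point masses, and its total mass is zero. Its total variation is thus at most $2\|A''\|_1$, and $|\hat T^\circ(u)|\le4n^2/u^2$. For $T=T^\circ$, the last term of \eqref{eq:translates} is at most $32(\pi^4/90)n^4/K^3<35n^4/K^3$.

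For \eqref{eq:ub3}, take the periodized Gaussian $T\in\cP$ with $\hat T(u)=e^{-u^2/(4v^2)}$ and $v=n\sqrt{2\pi}/8$. Poisson summation gives $\|T\|_2^2\ge v\sqrt{2\pi}$. For $u\ge1$,
\[
\int_{u-1/2}^{u+1/2}xe^{-x^2/(2v^2)}dx=2v^2e^{-(u^2+1/4)/(2v^2)}\sinh\frac{u}{2v^2}\ge e^{-1/(8v^2)}\,ue^{-u^2/(2v^2)} .
\]
The left-hand sides sum to $v^2e^{-1/(8v^2)}$, so $\sum_{u\ge1}u|\hat T(u)|^2\le v^2$. Hence $Q_1(T)\ge v\sqrt{2\pi}-4v^2/n=\pi n/8$, and \eqref{eq:translates} gives \eqref{eq:ub3}. This also proves the lower bound in \eqref{eq:Cbounds}. The upper bound is Lemma~\ref{lm:Q} with $s=1$. \done

\subsection{Proof of Theorem \ref{th:main}}

Some user has $b_k\le1/K$, and $\pi/(2K)+1/(2n)<\pi/2$. Thus the three bounds of Theorem~\ref{th:lower} hold for $\lambda^\star$, with $b_k$ replaced by $1/K$. Together with Theorem~\ref{th:upper}, this proves \eqref{eq:crowded} and the left inequality in \eqref{eq:sparse}.

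For the right inequality, let $2\le K\le n$ and $\vartheta=\pi/(2K)+1/(2n)\le(\pi+1)/(2K)$. By the mean value theorem and the convexity of the tangent,
\[
\frac1{\lambda^\star}-n\ln\sec\frac\pi{2K}\le\frac{1+\pi}2\tan\vartheta\le\frac{1+\pi}{K}\tan\frac{\pi+1}4<\frac7K .
\]

For \eqref{eq:order}, single-tap channels give $\lambda^\star\le K-1$, and \eqref{eq:ub1} gives $\lambda^\star\le8K^2/(\pi^2n)$. The upper bound follows. If $K\le8n/9$, then \eqref{eq:lb2} with $s=9K/(8n)$ gives $\lambda^\star\ge9K^2/(16n)-2/(3n)\ge K^2/(3n)$. Otherwise take $s=1$. The bound is $K-10/9$ for $n=1$, and at least $K/2-1/3$ for $n\ge2$. Both are at least $K/3$. \done

\subsection{Proof of Theorem \ref{th:region}}

The targets are achievable exactly when one can make $n\lambda_k<1/x_k$ for all $k$. Suppose this is possible for infinitely many $n$. Pass to a subsequence along which each share converges, say to $b_k^\infty$. If $b_k^\infty<1$, dividing \eqref{eq:lb3} by $n$ gives $x_k\le\ln\sec(\pi b_k^\infty/2)$, that is, $\arccos e^{-x_k}\le\pi b_k^\infty/2$. The last inequality is trivial if $b_k^\infty=1$. Summing over $k$ proves the second assertion.

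Now assume \eqref{eq:region}. Choose $\theta_k>2\arccos e^{-x_k}$ with $\sum_k\theta_k<\pi$, and disjoint open arcs $J_k$ of lengths greater than $2\theta_k$. Translate $T^{\theta_k}$ into $J_k$ and convolve it with a narrow smooth probability kernel. This does not increase the modulus of any Fourier coefficient. We obtain a smooth $R_k\in\cP$, compactly supported in $J_k$, with $4\sum_{u\ge1}u|\hat R_k(u)|^2<1/x_k$.

Let $\chi_k$ be a smooth real function supported in $J_k$ and equal to one on the support of $R_k$. Let $\tilde a_k$ be $\chi_k\sqrt{R_k+\delta}$, normalized in $L^2$. Then $\tilde a_k$ is smooth and $\tilde a_k^2$ is proportional to $R_k+\delta\chi_k^2$. For a small fixed $\delta>0$, the strict inequality above therefore holds with $\tilde a_k^2$ in place of $R_k$.

Let $a_k$ be the normalized Fourier partial sum of $\tilde a_k$ over $|u|\le(L-1)/2$. Up to a delay, it is a channel of length $L$. It converges to $\tilde a_k$ in $C^1$ faster than any power of $1/L$. Since $n=O(L)$, we have $n\int|a_ja_k|^2\to0$ for $j\ne k$. Since $nw_u\le u$, we have $\limsup n\,\cE(|a_k|^2)<1/x_k$. Now apply \eqref{eq:arake} with equal powers. \done

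\subsection{Proof of Theorem \ref{th:capacity}}

Note that $N/\gamma=\tau n$. The upper bound in \eqref{eq:cap} follows from \eqref{eq:crowded}. For the lower bound, let $K$ be the largest integer strictly below $\tau n+C(n)-35n/\tau^3$. We may assume $K\ge2$. If $K<\tau n$, single-tap channels give $\lambda^\star<\tau n$. If $K\ge\tau n$, then \eqref{eq:crowded} gives the same conclusion.

In the limit, \eqref{eq:lb2} gives $\kappa\le\tau/s+4s/9$. The choice $s=\min\{1,\frac32\sqrt\tau\}$ yields $\kappa\le\kappa_+(\tau)$. The bound $\lambda^\star\le8K^2/(\pi^2n)$ gives $\kappa\ge\pi\sqrt{\tau/8}$, which exceeds $\kappa_+(\tau)/1.21$ for $\tau\le4/9$.

For $\tau>4/9$, take $K=\lfloor xn\rfloor$ with $x=\tau+0.3$. The function $2x\sum_{m\ge1}e^{-16m^2x^2/\pi}$ is decreasing for $x\ge0.744$, and is below $0.09$ at $x=0.744$. Since $0.39<\pi/8$, \eqref{eq:ub3} gives $\lambda^\star<\tau n$ for large $n$. Thus $\kappa\ge\tau+0.3>\kappa_+(\tau)/1.21$.

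Finally, apply \eqref{eq:lb3} with $K=K^\star$, multiply by $n$ and pass to the limit. With $y=\pi/(2\kappa)+1/2$, this gives $2/\tau\le y^2+\pi y\le(y+\pi/2)^2$. Hence $\pi/(2\kappa)\ge\sqrt{2/\tau}-(1+\pi)/2$, and so $\kappa\le\pi\sqrt{\tau/8}+O(\tau)$ as $\tau\to0$. \done

\section{}\label{app:props}

\subsection{Proof of Prop.~\ref{prop:arake}}

The infimum is at least $\lambda^\star$ by definition. For the converse, we symmetrize the interference matrix, in the spirit of Kingman's inequality for spectral radii \cite{kingman}. Take any configuration, and put $\tilde T_k=|T_k|/\|T_k\|_1\in\cP$. Let $\mathbf G$ be the symmetric nonnegative matrix with $G_{kk}=\cE(\tilde T_k)$ and $G_{kj}=\langle\tilde T_k,\tilde T_j\rangle$ for $j\ne k$. Since $\|T_k\|_1\ge1$ and $\cE(|T_k|)\le\cE(T_k)$, we have $G_{kk}\le\cE(T_k)$ and, for real $\mathbf x$,
\[
2x_kx_jG_{kj}\le x_k^2\int T_k^2\frac{S_j}{S_k}+x_j^2\int T_j^2\frac{S_k}{S_j}\qquad(j\ne k).
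\]
By \eqref{eq:split}, $\mathbf x^T\mathbf G\mathbf x\le\sum_k\lambda_kx_k^2$. The largest eigenvalue of $\mathbf G$ is thus at most $\max_k\lambda_k$.

Apply Lemma~\ref{lm:real} to each $\tilde T_k$, with $D$ the response of the physical channel of user $k$. The resulting spectra define a matrix $\mathbf G'$ arbitrarily close to $\mathbf G$. Its off-diagonal entries are positive, because nonzero trigonometric polynomials have finitely many zeros. Use its positive Perron eigenvector as the power vector. By \eqref{eq:arake}, every load then equals the largest eigenvalue of $\mathbf G'$. \done

\subsection{Proof of Prop.~\ref{prop:random}}

Let $X_k=|a_k|^2/(L\sigma_k^2)$ and $Y_k=X_k/\sum_{j\ne k}X_j$. Padding the channels with zeros does not change these functions. For fixed $t$, the variables $X_k(t+2\pi m/L)$, with $1\le k\le K$ and $0\le m<L$, are independent unit exponentials, because the discrete Fourier transform is unitary. Thus the $Y_k(t+2\pi m/L)$ are independent in $m$, with mean $1/(K-2)$ and a law that depends only on $K$. By the law of large numbers in $L^1$,
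\[
\mathbb E\Bigl|\int Y_k-\frac1{K-2}\Bigr|\le\int\mathbb E\Bigl|\frac1L\sum_{m=0}^{L-1}Y_k\Bigl(t+\frac{2\pi m}L\Bigr)-\frac1{K-2}\Bigr|\longrightarrow0 .
\]
For any powers and weights, choose $k$ to minimize $p_k\sigma_k^2$. Then $q_k/(1-q_k)\le Y_k$. The Cauchy--Schwarz inequality and \eqref{eq:split} give
\[
1=\Bigl(\int T_k\Bigr)^2\le\lambda_k\int\frac{q_k}{1-q_k}\le\lambda_k\max_j\int Y_j .
\]
The last maximum depends only on the channels and tends to $1/(K-2)$ in probability. \done

\subsection{Proof of Prop.~\ref{prop:game}}

By \eqref{eq:load}, $u_k=\hSP_kU(\gamma_k,\lambda_k)>0$. Since $\hSP_k\le\|\bm\alpha_k\|^2$ and some user has $\lambda_k\ge\lambda^\star$, the first assertion follows.

For modulated copies, $\hSP_k=1$, and $e=\cE(T_k)\le\lambda$ does not depend on $k$. Let $\gamma^*$ maximize $U(\cdot,e)$, with $\gamma^*=\bar\gamma$ if $e=0$. For $e>0$ a maximizer exists, because $U(\cdot,e)$ is positive at $\bar\gamma$, tends to zero at $0$ and is eventually negative. Adding $U(\gamma^*,e)\ge U(\bar\gamma,e)$ and $U(\bar\gamma,0)\ge U(\gamma^*,0)$ then gives $f(\gamma^*)\le f(\bar\gamma)$. In both cases, $\gamma^*\le\bar\gamma$.

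The common power $p=\sigma^2/(1/\gamma^*-\lambda/N)$ is therefore positive, and gives every user the SINR $\gamma^*$. If one user deviates to a power at which its SINR is $\gamma$, then by \eqref{eq:sinr} its utility is $U(\gamma,e)$ times a positive constant fixed by the other users. So the common power is a Nash equilibrium whenever the power limit is at least $p$. Its utility is
\[
U(\gamma^*,\lambda)=U(\gamma^*,e)-\frac{R_0(\lambda-e)}{\sigma^2N}f(\gamma^*)
\ge U(\bar\gamma,e)-\frac{R_0(\lambda-e)}{\sigma^2N}f(\bar\gamma)=U(\bar\gamma,\lambda).
\]
\done

\begin{thebibliography}{99}

\bibitem{goodman} D.~J. Goodman and N.~B. Mandayam, ``Power control for wireless data,'' \emph{IEEE Pers. Commun.}, vol.~7, no.~2, pp.~48--54, 2000.

\bibitem{bacci} G.~Bacci, M.~Luise, H.~V. Poor, and A.~M. Tulino, ``Energy-efficient power control in impulse radio UWB wireless networks,'' arXiv:cs/0701017, 2007.

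\bibitem{gezici} S.~Gezici, H.~Kobayashi, H.~V. Poor, and A.~F. Molisch, ``Performance evaluation of impulse radio UWB systems with pulse-based polarity randomization,'' \emph{IEEE Trans. Signal Process.}, vol.~53, no.~7, pp.~2537--2549, 2005.

\bibitem{prake} G.~Bacci, M.~Luise, and H.~V. Poor, ``Performance of Rake receivers in IR-UWB networks using energy-efficient power control,'' arXiv:cs/0701034, 2007.

\bibitem{large} G.~Bacci, M.~Luise, and H.~V. Poor, ``Large system analysis of game-theoretic power control in UWB wireless networks with Rake receivers,'' arXiv:0704.2017, 2007.

\bibitem{fingers} S.~Gezici, M.~Chiang, H.~V. Poor, and H.~Kobayashi, ``Optimal and suboptimal finger selection algorithms for MMSE Rake receivers in impulse radio UWB systems,'' arXiv:cs/0604092, 2006.

\bibitem{multipulse} S.~Gezici, Z.~Sahinoglu, H.~Kobayashi, and H.~V. Poor, ``Ultra wideband impulse radio systems with multiple pulse types,'' arXiv:cs/0510068, 2005.

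\bibitem{tsehanly} D.~N.~C. Tse and S.~V. Hanly, ``Linear multiuser receivers: Effective interference, effective bandwidth and user capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, pp.~641--657, 1999.

\bibitem{welch} L.~R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~3, pp.~397--399, 1974.

\bibitem{vat} P.~Viswanath, V.~Anantharam, and D.~N.~C. Tse, ``Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, pp.~1968--1983, 1999.

\bibitem{ahlfors} L.~V. Ahlfors, \emph{Conformal Invariants: Topics in Geometric Function Theory}. New York: McGraw-Hill, 1973.

\bibitem{steinweiss} E.~M. Stein and G.~Weiss, ``An extension of a theorem of Marcinkiewicz and some of its applications,'' \emph{J. Math. Mech.}, vol.~8, pp.~263--284, 1959.

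\bibitem{rogosinski} W.~Rogosinski, ``On the coefficients of subordinate functions,'' \emph{Proc. London Math. Soc.} (2), vol.~48, pp.~48--82, 1943.

\bibitem{duren} P.~L. Duren, \emph{Univalent Functions}. New York: Springer, 1983.

\bibitem{zygmund} A.~Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge: Cambridge Univ. Press, 1959.

\bibitem{kingman} J.~F.~C. Kingman, ``A convexity property of positive matrices,'' \emph{Quart. J. Math.}, vol.~12, pp.~283--284, 1961.

\end{thebibliography}

\end{document}
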